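# How Many Binary Variables Do Optimal Decision Trees for Categorical Data Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günlük, Kalagnanam, Li, Menickelly and Scheinberg model decision trees that branch on subsets of categorical values with $pd$ binary variables. Here $p$ counts the decision nodes not adjacent to a leaf, and $d$ is the total number of feature values. For every fixed topology, we give a polynomial-size formulation with at most $\kappa$ binary variables, where $\kappa$ is an explicit entropy expression in the feature cardinalities. It satisfies $\kappa\le p\min\{\ell_1,2\ell_2\}$, where $\ell_1\ge\ell_2$ are the two largest cardinalities. On sufficiently varied data, we prove that $\kappa$ is optimal up to an additive polylogarithmic term, for every topology and all cardinalities. For depth two, and when the features are equally large and at least as numerous as the levels of the tree, general integer variables also save only a lower-order term.

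**Keywords:** Decision Trees · Integer Programming · Extended Formulations · Entropy

## 1 Introduction

Small decision trees are a common choice when a classifier has to be read and checked by a person. On categorical data, the natural test at a node asks whether the value of one feature lies in a chosen subset. A feature with $\ell$ values offers $2^\ell$ such tests, so a compact optimization model cannot list them all.

Günlük et al. [10] gave a compact integer program for this problem. Their main structural result [10, Proposition 3] is that the extreme points stay integral when integrality is imposed only on the value-selection variables of the $p$ decision nodes not adjacent to a leaf. If the features have $\ell_1\ge\ell_2\ge\cdots$ values and $d=\sum_g\ell_g$, this leaves $pd$ binary variables, regardless of the number of samples.

In this paper we determine how far this number can be reduced. We define a quantity $\kappa$, depending only on the topology and the cardinalities, with
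$$\ell_2-1\le\kappa\le p\min\{\ell_1,2\ell_2\}.$$
For a fixed topology of depth $D$, our results are as follows.

- Every dataset has a polynomial-size formulation with at most $\kappa$ binary variables (Proposition 4).
- If the data contain all combinations of values of up to $D$ features, every formulation with $m$ inequalities needs $\kappa-O(\log m\log\ell_1)$ binary variables (Proposition 5).
- On such data, even formulations with general integer variables need $p\ell_D-O\big(p\sqrt{\ell_D\log(p\ell_D)\log m}\big)$ of them (Proposition 8).

The lower bounds use no complexity assumption. The upper bound $p\min\{\ell_1,2\ell_2\}$ is always at most $\frac23pd$. It does not grow with the number of features, and it stays bounded as the largest feature grows. For example, take a balanced tree of depth three, one feature with 1000 values, and nineteen features with 10 values each. Then $pd=3570$, while $\kappa\le60$.

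Section 2 reviews earlier work and Section 3 defines $\kappa$. The formulations are built in Section 4, and the lower bounds are proved in Section 5.

## 2 Related Work

In [3], optimal trees are modeled with binary variables that assign samples to leaves. The model of [10] removes the dependence of the number of integer variables on the sample size, and it is the closest work to ours. In [19], numerical thresholds are encoded with logarithmically many binary variables. In [1], a flow model with a stronger relaxation is developed for binary features.

Integer variables can be avoided altogether when there are few candidate tests. Integral linear programs were given for depth two in [14] and recently for any depth in [17]. For $F$ tests and fixed depth, the latter has on the order of $F^D$ variables. With subset tests this is exponential in $\ell_1$. Proposition 4 includes a pure linear program of polynomial size whenever $\ell_2=O(\log d)$, with no condition on $\ell_1$.

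Lower bounds on the number of integer variables were studied in [5, 11, 16]. In particular, [5] proves a bound of $\Omega(n/\log n)$ for small formulations of the cut polytope, which is affinely equivalent to a correlation polytope. Correlation polytopes also appear in our model. However, a bound with a logarithmic loss cannot identify $\kappa$, and we also need the contributions of different nodes to add up.

We use several known techniques. The formulations rely on logarithmic encodings [20], disjunctive programming [2], and Duda's asymmetric numeral systems [8]. The lower bounds rely on the hardness of the correlation polytope [4, 9, 12]. The parity step in Proposition 6 iterates the idea behind the midpoint lemma of [13].

## 3 Setting

We largely follow the notation of [10]. The topology has decision nodes $K$ and leaves $B$. The children of a decision node are either two leaves (a *lower* node) or two decision nodes (an *upper* node). There are $p\ge1$ upper nodes, so $|K|=2p+1$. The depth $D$ is the largest number of decision nodes on a path from the root to a leaf.

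The categorical features, called *groups*, are indexed by $G=\{1,\dots,|G|\}$ with $|G|\ge2$. Group $g$ has a set $J(g)$ of $\ell_g\ge2$ values, and $\ell_1\ge\ell_2\ge\cdots$. There are $N$ samples, and sample $i$ has value $j_g(i)$ in group $g$. Logarithms are to base two. Hidden constants depend only on the topology.

A decision tree $T$ chooses, at each node $k$, a group $\gamma(k)$ and a subset of $J(\gamma(k))$ to be sent left. Empty and full subsets are allowed, and a group may be tested repeatedly.

For $j\in J(g)$ and $b\in B$, let $x_{jb}=1$ if every test on group $g$ along the path to $b$ sends $j$ toward $b$, and let $x_{jb}=0$ otherwise. The indicator that sample $i$ reaches leaf $b$ is then
$$c^i_b=\prod_{g\in G}x_{j_g(i)\,b}.\tag{1}$$
A leaf $b$ is *live* if every group has a value $j$ with $x_{jb}=1$. Let $B^*$ be the set of live leaves.

The product (1) becomes linear once all factors but one are known. We therefore let one group *own* each live leaf, and measure the information needed to specify the factors of the other groups. For $S\subseteq B$, let $H_g(S)$ be the Shannon entropy of $(x_{jb})_{b\in S}$ when $j$ is uniform in $J(g)$. Define
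$$\kappa(T)=\min_{o:B^*\to G}\ \sum_{g\in G}\ell_g\,H_g\big(\{b\in B^*:o(b)\ne g\}\big),\qquad \kappa=\max_T\kappa(T).\tag{2}$$
We call the sum the *cost* of the owner map $o$. Groups that $T$ does not test contribute nothing.

As an example, take depth two. Suppose the root halves group 1, and both children test group 2, with the four pairs of outcomes equally frequent. Giving all leaves to group 1 costs $2\ell_2$. Every other owner map costs at least $\ell_1$, and giving all leaves to group 2 costs exactly $\ell_1$. Hence $\kappa(T)=\min\{\ell_1,2\ell_2\}$.

**Proposition 1.** *We have $\ell_2-1\le\kappa\le p\min\{\ell_1,2\ell_2\}$.*

*Proof.* A function of $a$ bits has entropy at most $a$. If each leaf is given to the group tested at its parent, the vectors in (2) depend only on tests at upper nodes, so the cost is at most $p\ell_1$. If all leaves are given to the tested group of smallest index, the vectors depend only on at most $2p$ tests of other groups, so the cost is at most $2p\ell_2$.

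For the lower bound, test group 1 at upper nodes and group 2 at lower nodes. On the path to the leftmost leaf $b$, let the first and last decision nodes send half of their values left, rounded down, and let the nodes between send all values left. Then $b$ is live. A bit with mean $\pi$ has entropy at least $4\pi(1-\pi)$, so $\ell_gH_g(\{b\})\ge\ell_g-1$ for $g=1,2$. At least one of these two groups does not own $b$. ∎

## 4 Integer Programming Formulations

We first recall the model of [10] and give a simple reduction that adds no inequalities. We then construct the formulation with at most $\kappa$ binary variables.

### 4.1 The basic formulation

Let $v^k_g$ indicate that $\gamma(k)=g$, and let $z^k_j$ indicate that node $k$ sends value $j$ left. Put $L(i,k)=\sum_g z^k_{j_g(i)}$. The constraints of [10] are
$$
\begin{aligned}
&\textstyle\sum_g v^k_g=1,\qquad 0\le z^k_j\le v^k_g\quad(j\in J(g)),\qquad \sum_b c^i_b=1,\qquad c\ge0,\\
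&c^i_b\le L(i,k)\quad\text{if the path to $b$ turns left at $k$},\\
&c^i_b\le 1-L(i,k)\quad\text{if the path to $b$ turns right at $k$}.
\end{aligned}\tag{3}
$$
Their integer solutions $(v,z,c)$ are the decision trees. Let $P$ be the convex hull of these solutions. Training accuracy, with any sample weights and leaf labels, is a linear function on $P$.

As in [5], a *formulation* is a polyhedron $Q$ in the variables $(v,z,c)$, further continuous variables, and $\nu$ variables $y$, such that
$$P=\operatorname{conv}\bigcup_{y\in\mathbb Z^\nu}R_y .$$
Here $R_y$ is the projection to $(v,z,c)$ of the points of $Q$ with the given $y$. In a *binary* formulation the union runs over $\{0,1\}^\nu$. The *size* is the number of inequalities. In these terms, [10, Proposition 3] gives a binary formulation with $\nu=pd$.

### 4.2 Sharing binary variables among groups

Assign distinct words $\sigma_g\in\{0,1\}^{\lceil\log|G|\rceil}$ to the groups. Let $\bar z^k_g$ be the vector $(z^k_j)_{j\in J(g)}$, padded with zeros to length $\ell_1$. For each upper node $k$, add the equations
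$$y^k=\sum_{g\in G}\big(v^k_g\sigma_g,\ \bar z^k_g\big).\tag{4}$$

**Proposition 2.** *Constraints (3) and (4), with only $y$ declared binary, are a formulation with $p(\ell_1+\lceil\log|G|\rceil)$ binary variables.*

*Proof.* A convex combination of distinct 0/1 words is a 0/1 word only if it is trivial. So at an upper node, $v^k$ is a unit vector, and the second block of (4) makes $z^k$ integral.

Each sample $i$ therefore arrives at a unique lower node $k$. By (3), its $c$ variables equal $L(i,k)$ and $1-L(i,k)$ at the two leaves of $k$, and vanish elsewhere. Thus $c$ is an affine function of the variables at the lower nodes. At each lower node, $(v^k,z^k)$ is a convex combination, with weights $v^k_g$, of points in unit cubes whose vertices are tests. Hence $(v,z,c)\in P$. Conversely, every tree gives a binary $y$. ∎

### 4.3 Encoding with few states

To reach (2), we need a code that achieves the entropy and can be written as a small network. We use the following version of Duda's coder [8].

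Let the symbols $\alpha$ of an ordered alphabet have positive integer frequencies $f_\alpha$ with sum $M$. Put $F_\alpha=\sum_{\alpha'<\alpha}f_{\alpha'}$, and let $H$ be the entropy of $(f_\alpha/M)_\alpha$. The coder starts in state $s=M^2$ and processes a symbol $\alpha$ in two steps.

1. While $s\ge2Mf_\alpha$, output the bit $s\bmod2$ and replace $s$ by $\lfloor s/2\rfloor$.
2. Replace $s$ by $M\lfloor s/f_\alpha\rfloor+F_\alpha+(s\bmod f_\alpha)$.

**Proposition 3.** *After each symbol, $M^2\le s<2M^2$. Any word of length $M$ is determined by the final state and the output. If the word contains each $\alpha$ exactly $f_\alpha$ times, the output has fewer than $MH+2$ bits.*

*Proof.* If $M^2\le s<2M^2$, then step 1 ends with $Mf_\alpha\le s<2Mf_\alpha$, and step 2 returns $s$ to $[M^2,2M^2)$.

The residue of the new state modulo $M$ reveals $\alpha$ and the remainder used in step 2, so step 2 can be undone. To undo step 1, append output bits to the state, last bit first, until it is at least $M^2$. This stops at the right moment, since a state that has been halved is below $M^2$.

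Let $e$ be the number of bits written so far. Step 1 does not increase $2^es$. Step 2 multiplies it by less than $(M/f_\alpha)(1+f_\alpha/s)\le(M/f_\alpha)(1+1/M)$. For a word with the stated frequencies, we end with
$$2^eM^2\le2^es<M^2\,2^{MH}(1+1/M)^M<4M^2\,2^{MH}.\qquad∎$$

### 4.4 Relaxing all but $\kappa$ binary variables

**Proposition 4.** *Fix the topology. For every dataset and every integer $0\le t\le\kappa$, there is a binary formulation of size $2^tNd^{O(1)}$ with $\lfloor\kappa\rfloor-t$ binary variables.*

*Proof.* We divide the trees into cases, write one polytope for each case, and let all cases share the same binary variables.

*Cases.* For a tested group $g$ and $j\in J(g)$, put $\zeta_j=(z^k_j)_{k:\gamma(k)=g}$. Given $\gamma$, this vector determines $x_{jb}$ for every $b$. The *type* of a tree consists of $\gamma$ and, for each tested group, the multiset of its vectors $\zeta_j$. There are $d^{O(1)}$ types. The type determines $B^*$ and all the entropies, so we can fix one optimal owner map $o$ for each type.

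The *symbol* of $j\in J(g)$ is $(x_{jb})_{b\in B^*,\,o(b)\ne g}$. For each tested group, encode the symbols of its values in a fixed order, using Proposition 3 with $M=\ell_g$ and the frequencies given by the type. Remove the first two bits of each output, or the whole output if it is shorter. By (2), at most $\kappa$ bits remain in total. Concatenate them and pad with zeros to obtain $y\in\{0,1\}^{\lfloor\kappa\rfloor}$.

The *case* of a tree records:

- its type;
- for each tested group, the final state, the output length and the removed bits;
- the first $t$ entries of $y$.

There are $2^td^{O(1)}$ cases.

*The polytope of a case.* For each tested group $g$, form an acyclic network. A node $(a,s,e)$ means that $a$ values have been read, the state is $s$, and $e$ bits have been written. For each vector $\zeta$ occurring in the multiset of $g$, an arc assigns $\zeta$ to the next value and moves as the coder does on its symbol. Omit arcs that exceed the recorded length or contradict the recorded removed bits. The source is $(0,\ell_g^2,0)$, and the sink is given by $\ell_g$ and the recorded state and length. The network has $O(\ell_g^4)$ arcs.

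Send one unit of flow through each network. Define each $z^k_j$, each $x_{jb}$ and each output bit as the total flow on the arcs that set it to one. This also defines $y\in[0,1]^{\lfloor\kappa\rfloor}$. Fix $v$ and the first $t$ entries of $y$ as the case prescribes. Finally, with $g$ ranging over the tested groups, impose the standard linearization of (1):
$$0\le c^i_b\le x_{j_g(i)\,b},\qquad c^i_b\ge1-\sum_g\big(1-x_{j_g(i)\,b}\big).\tag{5}$$
Every tree of the case gives a point of this polytope with binary $y$.

We claim that every point of the polytope with binary $y$ projects into $P$. Decompose each flow into paths. An average of bits is 0 or 1 only if the bits agree. So, within one network, all paths of positive weight have the same output and final state. By Proposition 3 they have the same symbols. Therefore $x_{jb}\in\{0,1\}$ whenever $j\in J(g)$, $b\in B^*$ and $o(b)\ne g$.

At a leaf in $B^*$, at most one factor of (1) is thus fractional. At any other leaf some factor is zero, because the arcs use only vectors occurring in the type. In both situations, (5) forces (1).

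Now choose one path in each network, independently and according to the path weights. This gives a random decision tree whose expected $(v,z)$ is the given one. By independence and (1), its expected $c$ is also the given one. The claim follows.

*Combining the cases.* By disjunctive programming [2], the convex hull of these polytopes, projected to $(v,z,c,y)$, has an extended description of size $2^tNd^{O(1)}$. Declare the last $\lfloor\kappa\rfloor-t$ entries of $y$ binary.

A feasible point is a convex combination of points from the cases. All of these have $0\le y\le1$, so those of positive weight are integral in the declared entries. Their first $t$ entries are integral by construction. By the claim they project into $P$, and hence so does their combination. ∎

With $t=0$, we have replaced the $pd$ binary variables of [10] by at most $\kappa$. With $t=\lfloor\kappa\rfloor$, we obtain a linear program, which has polynomial size when $\ell_2=O(\log d)$.

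## 5 Lower Bounds

Some condition on the data is needed, since $P$ is simple when there are very few samples. We call a dataset *rich* if, for any choice of at most $D$ groups and one value in each, some sample has all the chosen values. Rich datasets with $N\le d^D$ exist for all cardinalities. By a union bound, $N$ uniformly random samples are rich with probability at least $1-d^D\exp(-N/\ell_1^D)$.

We use the correlation polytope
$$\mathrm{COR}(n)=\operatorname{conv}\{\xi\xi^\top:\xi\in\{0,1\}^n\}.$$
It arises from $P$ in the following way. Suppose that each vertex of a face of $P$ carries vectors $\xi,\eta\in\{0,1\}^n$, and that all $\xi_a$, $\eta_{a'}$ and $\xi_a\eta_{a'}$ are affine functions of the vertex. Then
$$\sum_a(\xi_a+\eta_a-2\xi_a\eta_a)\ge0\tag{6}$$
is a valid linear inequality on that face. It defines the smaller face whose vertices have $\xi=\eta$, and the matrix $(\xi_a\eta_{a'})$ maps this smaller face into $\mathrm{COR}(n)$. Note that intersecting $R_y$ with a face of $P$ adds only equations.

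### 5.1 Binary variables

A family of 0/1 vectors *shatters* a set of coordinates if it shows every pattern on them. We need two known facts.

- By the Sauer–Shelah lemma [15], a family in $\{0,1\}^\ell$ that shatters no $h$ coordinates has at most $(\ell+1)^h$ members.
- A polyhedron with affine image $\mathrm{COR}(h)$ has at least $1.5^h$ facets [12, Theorem 1].

**Proposition 5.** *Fix the topology. On a rich dataset, every binary formulation of size $m\ge2$ has*
$$\nu\ge\kappa-O(\log m\,\log\ell_1).$$

*Proof.* Let $T$ attain the maximum in (2). Let $h$ be the least integer with $1.5^h>m$, and put $\Lambda=(\ell_1+1)^{h|B|}$.

*A family of trees.* For each tested group $g$ and each live leaf $b$, designate a value $j\in J(g)$ with $x_{jb}=1$ as the *guide* of $g$ to $b$. Permuting the values of $g$ that are not guides permutes the rows of the matrix $(x_{jb})_{j\in J(g),\,b\in B^*}$. Let $\Omega_g$ be the set of matrices obtained in this way.

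For $S\subseteq B^*$, let $n_g(S)$ be the number of distinct restrictions of these matrices to the columns $S$. By symmetry, each restriction has exactly $|\Omega_g|/n_g(S)$ extensions.

A word of length $\ell$ with empirical entropy $H$, over an alphabet of size $A$, has at least $2^{\ell H}(\ell+1)^{-A}$ rearrangements [6, Theorem 11.1.3]. Holding at most $|B|$ positions fixed divides the number of rearrangements by at most $\ell^{|B|}$. Hence
$$\log n_g(S)\ge\ell_gH_g(S)-O(\log\ell_1).\tag{7}$$

Let $g_1,\dots,g_u$ be the tested groups. For each element of $\Omega_{g_1}\times\dots\times\Omega_{g_u}$, choose a permuted copy of $T$ that realizes it. Each such tree is a vertex of $P$, so it lies in some $R_y$. Thus a single $R_y$ contains the trees of a subset $\mathcal A_0$ of density at least $2^{-\nu}$ in this product.

*Removing one group at a time.* Given a nonempty family $\mathcal F\subseteq\Omega_g$, record for each $b\in B^*$ a set of $h$ rows shattered by column $b$, or a blank if there is none. Call this record the *signature* of $\mathcal F$. There are at most $\Lambda$ signatures. If $S$ is the set of blank leaves, the Sauer–Shelah lemma gives
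$$|\mathcal F|\le\Lambda\,|\Omega_g|/n_g(S).\tag{8}$$

Suppose $\mathcal A_{a-1}\subseteq\Omega_{g_a}\times\dots\times\Omega_{g_u}$ has been defined. Split it into fibers by fixing all coordinates except the first. Choose a signature whose fibers make up at least a $1/\Lambda$ fraction of $\mathcal A_{a-1}$, and let $S_{g_a}$ be its set of blank leaves. Let $\mathcal A_a\subseteq\Omega_{g_{a+1}}\times\dots\times\Omega_{g_u}$ consist of the points whose fiber is nonempty and has this signature.

By (8), the density of $\mathcal A_{a-1}$ is at most $\Lambda^2/n_{g_a}(S_{g_a})$ times that of $\mathcal A_a$. The last set $\mathcal A_u$ is the single point of the empty product and has density one. Multiplying these bounds and using (7), we get
$$\nu\ge\sum_{a=1}^u\ell_{g_a}H_{g_a}(S_{g_a})-O(h\log\ell_1).\tag{9}$$

*Each live leaf is nonblank for at most one group.* Suppose instead that $b\in B^*$ lies in neither $S_g$ nor $S_{g'}$, where $g\ne g'$. Let $\xi,\eta\in\{0,1\}^h$ denote the entries of column $b$ on the two recorded sets of rows.

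We can build an element of $\mathcal A_0$ by choosing its coordinates in the order $g_u,\dots,g_1$. At each step, the available choices form a fiber with the selected signature. We can therefore prescribe $\xi$ and $\eta$ arbitrarily.

All our trees lie in the face of $P$ on which $v$ and the $z$ variables of the guides agree with $T$. Both $g$ and $g'$ are tested on the path to $b$, since otherwise their columns would be constant. Take any $j\in J(g)$ and $j'\in J(g')$. By richness, some sample $i$ has these two values and has the guide to $b$ in every other group on the path. On the vertices of the face, (1) gives $c^i_b=x_{jb}x_{j'b}$. Taking $j$ or $j'$ to be a guide to $b$ gives the single factors as well.

So (6) applies. The intersection of $R_y$ with the resulting face maps into $\mathrm{COR}(h)$, and its image contains every vertex. This forces $m\ge1.5^h$, a contradiction.

Finally, let $o(b)$ be the group for which $b$ is nonblank, or any group if there is none. Then $\{b\in B^*:o(b)\ne g\}\subseteq S_g$ for every tested $g$. Since $H_g$ is monotone, the sum in (9) is at least the cost of $o$, which is at least $\kappa(T)=\kappa$. ∎

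Propositions 4 and 5 together give our main result. On rich data with $N=d^{O(1)}$, the least number of binary variables in a polynomial-size formulation lies between $\kappa-O(\log^2d)$ and $\kappa$. The constant here also depends on the degree of the polynomial.

### 5.2 General integer variables

With general integer variables, the number of nonempty sets $R_y$ is not bounded in terms of $\nu$. We show instead that one of them nearly contains many *averages* of trees. Hidden constants in this subsection are absolute.

**Proposition 6.** *Let $(w_\omega)_{\omega\in\Omega}$ be a finite family of points of $Q$ whose $y$-parts lie in $\mathbb Z^\nu$. Let $r$ be a power of two, let $1/\varepsilon$ be a positive integer, and put $M=(\nu+1)/\varepsilon$. Then there are a vector $y^*\in\mathbb Z^\nu$ and at least*
$$\big(|\Omega|\,2^{-\nu}\big)^r(3M)^{-2\nu-1}$$
*tuples in $\Omega^r$ with the following property. If $\bar w$ is the average of the points of the tuple, then $(1-\varepsilon)\bar w+\varepsilon w'$ has $y$-part $y^*$ for some $w'\in\operatorname{conv}\{w_\omega\}$.*

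*Proof.* Let $A_r$ count the $r$-tuples whose average has an integral $y$-part. If two such $y$-parts agree modulo 2, the concatenated tuple also has this property. By Cauchy–Schwarz, $A_{2r}\ge2^{-\nu}A_r^2$. Hence $A_r\ge|\Omega|^r2^{-\nu(r-1)}$.

Keep the tuples whose average $y$-part lies in the most popular residue class modulo $M$. Among these $y$-parts, choose an affine basis $y_0,\dots,y_e$ of their affine hull that spans a simplex of maximum volume. Then $e\le\nu$. The barycentric coordinates $\beta_a(y)$ of every remaining $y$-part lie in $[-1,1]$, because replacing $y_a$ by $y$ multiplies the volume by $|\beta_a(y)|$.

Next keep the tuples with the most popular vector $(\lfloor M\beta_a(y)\rfloor)_a$. The two selections together lose a factor of at most $M^\nu(2M+1)^{\nu+1}\le(3M)^{2\nu+1}$.

Fix a remaining $y$-part $\hat y$ and positive integers $n_0,\dots,n_e$ with sum $\nu+1$. The vector
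$$y^*=\hat y+\sum_a n_a\,\frac{y_a-\hat y}{M}$$
is integral. For every remaining $y$-part $y$,
$$y^*-(1-\varepsilon)y=\sum_a\Big(\frac{n_a}{M}+(1-\varepsilon)\big(\beta_a(\hat y)-\beta_a(y)\big)\Big)y_a .$$
The coefficients are nonnegative and sum to $\varepsilon$. Divide them by $\varepsilon$, and let $w'$ be the corresponding combination of averages with $y$-parts $y_0,\dots,y_e$. ∎

To bound the number of such tuples from above, we use three known results.

- **Natarajan's lemma** [7, Lemma 29.4]. If a family of words of length $n$ over an alphabet of size $A$ has more than $(nA^2)^s$ members, then there are $s$ positions, and two distinct letters at each, for which all $2^s$ combinations occur.
- **Tverberg's theorem** [18]. Any list of at least $(h-1)(e+1)+1$ points of $\mathbb R^e$ can be partitioned into $h$ parts whose convex hulls have a common point.
- **Razborov's lemma**, in the form of [4, Lemma 4]. Let $h\equiv3\pmod4$, and consider the pairs of $(h+1)/4$-subsets of $[h]$ with at most one common element. Let $\mathbb E_0$ average over the disjoint pairs and $\mathbb E_1$ over the others. Every nonnegative rank-one matrix $W$ that is at most 1 on these pairs satisfies $\frac12\mathbb E_0W-\mathbb E_1W\le2^{-\Omega(h)}$ for large $h$.

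**Proposition 7.** *Let $n,m\ge2$, $1\le r\le n$ and $\varepsilon=1/(32n^4)$. Let $R\subseteq\mathrm{COR}(n)$ be an affine image of a polyhedron with $m$ inequalities. Let $\mathcal X\subseteq\{0,1\}^{r\times n}$ be such that, for each $X\in\mathcal X$, the set $R$ contains a matrix*
$$Z_X=\frac{1-\varepsilon}{r}X^\top X+\varepsilon Y_X\qquad\text{with }Y_X\in\mathrm{COR}(n).$$
*Then $\log|\mathcal X|=O\big(r(r+\log n)\log m\big)$.*

*Proof.* Let $h\equiv3\pmod4$ be a sufficiently large constant multiple of $\log m$, up to rounding, and put $s=2(h+2)(2r+1)$. It suffices to rule out $|\mathcal X|>(n4^r)^s$.

If this inequality holds, apply Natarajan's lemma with the columns as letters. We obtain $s\le n$ positions $i$ and vectors $u_i\ne u_i'$ in $\{0,1\}^r$ such that all combinations occur in $\mathcal X$.

A uniformly random $\theta\in\{\pm1\}^r$ has $\theta^\top(u'_i-u_i)\ne0$ with probability at least $1/2$. So we may fix $\theta$, keep half of the positions, and exchange $u_i$ with $u_i'$ where needed, so that $\theta^\top(u'_i-u_i)\ge1$ at every kept position.

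Apply Tverberg's theorem to the points $(u_i,u_i')\in\mathbb R^{2r}$. It gives $h+2$ parts whose convex hulls share a point $(u,u')$. Since $\theta^\top(u'-u)\ge1$, we have $\|u'-u\|^2\ge1/r$. Let $a_1,\dots,a_h,a_+,a_-\in\mathbb R^n$ be the vectors of convex weights. Their supports are disjoint. Hence, for each $\beta\subseteq[h]$, some $X_\beta\in\mathcal X$ satisfies
$$X_\beta a_+=u',\qquad X_\beta a_-=u,\qquad X_\beta a_t=\begin{cases}u'&t\in\beta,\\ u&t\notin\beta.\end{cases}$$

For $\alpha\subseteq[h]$, put $a_\alpha=\sum_{t\in\alpha}(a_t-a_-)-(a_+-a_-)$. Then
$$X_\beta a_\alpha=(|\alpha\cap\beta|-1)(u'-u).$$
Also $\|a_\alpha\|_1\le2h+2\le2n$, so $0\le a_\alpha^\top Ya_\alpha\le4n^2$ for all $Y\in\mathrm{COR}(n)$. With $\delta=(1-\varepsilon)\|u'-u\|^2/r\ge1/(2n^2)$, we obtain
$$W_{\alpha\beta}:=\delta^{-1}a_\alpha^\top Z_{X_\beta}a_\alpha\ \in\ (|\alpha\cap\beta|-1)^2+[0,\tfrac14].$$

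The entries of $W$ are slacks of valid inequalities for $R$ at points of $R$. By Farkas' lemma, $W$ is a sum of at most $m+1$ nonnegative rank-one matrices (Yannakakis' argument, see [4, Theorem 1]). Each of them is at most $5/4$ on the pairs in Razborov's lemma. Therefore
$$\tfrac14\le\tfrac12\mathbb E_0W-\mathbb E_1W\le\tfrac54(m+1)\,2^{-\Omega(h)},$$
which contradicts the choice of $h$. ∎

**Proposition 8.** *Consider a formulation of size $m\ge2$ with $\nu$ general integer variables, on a rich dataset.*

*(i) If $|G|\ge D$, then $\nu\ge p\ell_D-O\big(p\sqrt{\ell_D\log(p\ell_D)\log m}\big)$.*

*(ii) If $D=2$ and $\mu=\min\{\ell_1,2\ell_2\}$, then $\nu\ge\mu-O\big(\sqrt{\mu\log\mu\,\log m}\big)$.*

*Proof.* We first show that if a face of $P$ maps affinely onto $\mathrm{COR}(n)^q$ with $n\ge2$, then
$$\nu\ge qn-O\big(q\sqrt{n\log(qn)\log m}\big).\tag{10}$$
We may assume that $\nu\le qn$ and $\log(qn)\log m\le n$, since (10) is trivial otherwise. Put $\rho=\sqrt{n\log(qn)/\log m}$, so that $\log(qn)\le\rho\le n$. Let $r$ be the power of two with $\rho/2<r\le\rho$.

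For each of the $2^{qn}$ vertices of the product, choose a tree in the face that maps to it, and a point of $Q$ above that tree with integral $y$-part. Apply Proposition 6 to these points with $\varepsilon=1/(32n^4)$.

A tuple is determined by $q$ matrices in $\{0,1\}^{r\times n}$, one for each factor. Intersect $R_{y^*}$ with the face and map it to one factor. The image, together with the matrices that our tuples have in this factor, satisfies the hypothesis of Proposition 7. Comparing the two bounds on the number of tuples gives
$$r(qn-\nu)-O\big(qn\log(qn)\big)\le O\big(qr(r+\log n)\log m\big).$$
Dividing by $r$ yields (10).

It remains to exhibit the faces. In both parts, the claim is trivial if the number $n$ chosen below is less than two.

For (i), let every node on level $g$ test group $g$, and put $n=\ell_D-2$. In each of these groups, fix one value that always goes left and one that always goes right, and number $n$ further values. This defines a face of $P$.

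For an upper node $k$, let $\lambda(k)$ be the lower node reached by one step left followed by steps right. The map $\lambda$ is injective, since $k$ is the last left turn on the path to $\lambda(k)$. Let $\xi$ and $\eta$ be the $z$ variables of the numbered values at $k$ and at $\lambda(k)$, and let $b$ be the left leaf of $\lambda(k)$.

By richness, some sample has any two given numbered values at these nodes and is steered toward $b$ by fixed values on the other levels. So every product $\xi_a\eta_{a'}$ is a coordinate $c^i_b$. Impose equality in (6) for all $p$ pairs $(k,\lambda(k))$. As the pairs are disjoint, the resulting face maps onto $\mathrm{COR}(n)^p$.

For (ii), test group 1 at the root and group 2 at both children, and put $n=\min\{\lfloor\ell_1/2\rfloor,\ell_2\}$. Pair the root variables $z_j$ of $n$ values with $n$ variables of the left child. Pair the complements $1-z_j$ of $n$ other root variables with $n$ variables of the right child. The products are again coordinates $c^i_b$, so (6) gives a face that maps onto $\mathrm{COR}(n)^2$. Finally, $\mu-1\le2n\le\mu$. ∎

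By Propositions 1 and 4, these bounds have the correct leading term for depth two, and for every fixed topology with $\ell_1=\dots=\ell_D$.

## 6 Concluding remarks

We have reduced the $pd$ binary variables of [10] to the entropy quantity $\kappa$. On rich data, no polynomial-size binary formulation saves more than a further polylogarithmic number. The lower bounds concern formulations that describe $P$, which is the property established in [10, Proposition 3]. They do not apply to a model built for one fixed objective.

The degree of the polynomial in Proposition 4 grows quickly with the topology, and we make no claim about its performance in a solver. Proposition 2 is the natural candidate for computation. It adds no inequalities to the original model, and its number of binary variables already has the optimal leading term when $\ell_1=\dots=\ell_D$ and $\log|G|=o(\ell_1)$.

Whether general integer variables can save a constant fraction of $\kappa$ for deeper trees with unequal cardinalities remains open.
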